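# Feedback alignment learns functions that require depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Many computations are cheap for a deep network and prohibitively expensive for a shallow one, so a learning rule for the brain should be able to put depth to use. Feedback alignment [1], which sends errors to hidden neurons through fixed random weights, was proposed as such a rule. But its guarantees have concerned problems that do not need depth, and recent experiments question whether it trains deep layers at all. Here we prove that it can. We study a network of $L$ input-gated layers that all learn at once, online, from a single scalar error, using direct random feedback and a small decay of the hidden weights. From any initial weights of polynomial size, the network learns in polynomial time to predict the total reward of any finite-state machine whose states are distinguishable by their expected rewards. Every layer comes to represent the machine's hidden state. Some of these tasks are exponentially costly for any fixed set of features and for any sigmoidal network with one hidden layer. Others are beyond all polynomial-size threshold networks of constant depth, unless $\mathsf{TC}^0=\mathsf{NC}^1$. The proof rests on the conserved quantity found by Lillicrap et al., which under weight decay becomes a record of accumulated alignment.

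---

A neuron buried in a circuit must change its synapses according to errors made elsewhere. Backprop tells it how, but only by using the values of all the weights downstream. Lillicrap, Cownden, Tweed and Akerman [1] found that a fixed random matrix can stand in for those weights. They also observed that a second hidden layer improved performance, and concluded that random feedback builds useful features in deep layers. Their theorem, however, covers one hidden layer of linear neurons. They left open which learning problems the rule is guaranteed to solve.

Later work showed that errors can be sent directly to each layer [2]. Convergence was proved for special deep linear networks [3, 4], for matrix factorization [5], and for wide networks with one hidden layer that stay near their initial weights [6]. Other studies described how alignment develops [7] and what follows if it persists [8]. None of these results shows the rule learning a function that needs depth. The experimental evidence is also mixed. Feedback alignment falls behind backprop on hard tasks [9], and residual blocks trained with it can do no better than frozen ones [10].

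Here we show that feedback alignment learns a broad class of deep computations, in a number of trials that is polynomial in their depth. To our knowledge it is the first such guarantee for random feedback.

The input is a string $x_1,\dots,x_L$ of independent, uniformly random letters from an alphabet of size $p$. The only supervision is one number, $y^*\in[-1,1]$, which may be a single noisy bit. The network has $L$ hidden layers,

$$\mathbf h_l=A_l\mathbf u_l,\qquad y=w+\sum_{l=1}^L\boldsymbol\psi(x_l)^TW_l\mathbf h_l. \tag{1}$$

The input $\mathbf u_l$ to layer $l$ is the activity of the layer below, routed to one of $p$ groups of synapses by the letter $x_{l-1}$. A gain control keeps $\|\mathbf h_l\|\le1$, and $\boldsymbol\psi$ is a centred code for letters (see Methods Summary). Layers of this multiplicative kind are familiar from second-order recurrent networks [11].

Write $e=y^*-y$ and $\mathbf e_l=e\,\boldsymbol\psi(x_l)$. Backprop would send layer $l$ the signal $W_l^T\mathbf e_l$, plus terms relayed through all the later layers. We send it only $\beta B_l\mathbf e_l$, where $B_l$ is fixed and random and $\beta$ sets its scale. After every trial, all the weights change together:

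$$\Delta w=\eta e,\qquad \Delta W_l=\eta\,\mathbf e_l\mathbf h_l^T,\qquad \Delta A_l=\eta\,(\beta B_l\mathbf e_l)\,\mathbf u_l^T-\alpha A_l. \tag{2}$$

Which tasks can this rule learn? Consider the vector $\mathbf z_l=\mathbb E[\,y^*\boldsymbol\psi(x_l)\mid x_1,\dots,x_{l-1}]$, which describes how the next letter will change the expected outcome. We call a task *recursive* if each of these vectors can be computed from the one before,

$$\mathbf z_l=T_l[x_{l-1}]\,\mathbf z_{l-1}, \tag{3}$$

by unknown matrices $T_l[a]$ whose successive products have norm at most $K$. Describing a system by such predictions is the idea behind predictive state representations [12].

Our main result is that feedback alignment learns every recursive task (Supplementary Proof 1). With suitable constants $\eta,\alpha,\beta$, its mean squared error over $N$ trials exceeds the best possible error by at most

$$M^{\kappa}N^{-1/18}. \tag{4}$$

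Here $\kappa$ is an absolute constant, and $M$ bounds $K$, the depth, the width, and the norms of the initial weights, the feedback matrices and their pseudoinverses. The forward weights may start at zero, at random, or opposed to the feedback.

Recursive tasks include the following problem (Supplementary Proof 2). An unknown machine reads the string, changes state at each letter and collects rewards. The learner sees only a noisy report of the total. The task is recursive whenever different states have linearly independent preferences among the next letters, a condition like the one used in spectral learning of hidden Markov models [13]. If there are more letters than states, a small random perturbation of the rewards ensures this, whatever the transitions are. Layer $l$ then learns to represent the state at step $l$, which the learner is never shown. Some condition of this kind appears unavoidable. A two-state machine that pays only at the end can pose the noisy parity problem, for which no efficient algorithm is known [14].

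These tasks need both depth and plastic hidden layers (Supplementary Proof 3). There is a family with $p=4$ and $K=\sqrt2$ on which output-layer learning needs exponentially many features, however those features are chosen in advance. On the same family, a sigmoidal network with one hidden layer needs exponentially many neurons or exponentially large weights. A five-state machine gives a task that, under a standard conjecture, no threshold network of constant depth and polynomial size can approximate closely.

Why does the rule work? The obstacle is that every layer learns from an input that is itself changing, so small errors could be amplified $L$ times over. Three observations remove it.

*(i)* The single error contains a teaching signal for every layer. Averaged over the letters that layer $l$ has not seen, $\mathbf e_l$ equals $\mathbf z_l-W_l\mathbf h_l$. Each layer is therefore a copy of the linear network of ref. [1], with a moving input.

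*(ii)* Because $B_l$ is fixed, $A_l$ holds a running sum of the correlations between the layer's errors and its inputs. So long as $A_l$ stays moderate, the errors must be nearly uncorrelated with any slowly changing readout of the layer below. That includes the lower layer's own prediction.

*(iii)* Lillicrap et al. showed that $BW+W^TB^T-AA^T$ is conserved in their linear network. When the hidden weights decay, this relation becomes, up to terms that we bound,

$$\beta\,(BW+W^TB^T)\;\approx\;AA^T+2\alpha\sum_{\text{past trials}}AA^T. \tag{5}$$

Whatever decays from the hidden weights remains in the alignment of $W$ with $B$. Weight decay was already known to promote alignment [6, 15]. Here the accumulated alignment bounds $A$, and it ensures that the gain control is rarely engaged. With these bounds, and a suitable metric for each layer's error, the errors of successive layers add instead of multiplying.

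Machines of this general kind can be learned by spectral and regression methods [11, 13, 16]. Our contribution is that a synaptic rule without weight transport learns them too. The closest results on deep networks use true gradients. They train one neuron or one layer at a time [17–20], reach only doubly logarithmic depth [21], or start from weights designed to emulate another algorithm [22]. Rule (2) needs no schedule, no intermediate labels and no special initial weights.

The result has limits. It concerns direct feedback to gated linear layers that each project to the output, and does not cover feedback relayed through a stack of sigmoidal layers. The letters must be independent. The guarantee is an average over a training period matched to $\eta$, $\alpha$ and $\beta$, and the exponents, which we have not optimized, are far from practical. Within these limits it confirms the conclusion of ref. [1]: random feedback can teach a long chain of layers to build on one another's features.

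## Methods Summary

Each trial presents an independent pair $(\mathbf x,y^*)$, with $\mathbf x$ uniform on $\{1,\dots,p\}^L$, $p\ge2$ and $|y^*|\le1$. The best predictor is $f(\mathbf x)=\mathbb E[y^*\mid\mathbf x]$. The loss of a network is its excess squared error, $\mathcal L=\mathbb E_{\mathbf x}(f-y)^2$.

The code $\boldsymbol\psi(a)\in\mathbb R^{p-1}$ has mean zero and identity covariance for a uniform letter $a$. Any two such codes differ by an orthogonal transformation.

Each layer has $n\ge p-1$ neurons, so $A_l$ is $n\times np$, $W_l$ is $(p-1)\times n$ and $B_l$ is $n\times(p-1)$. We fix a unit vector $\mathbf h_0$ and set $x_0=1$. The vector $\mathbf u_l$ consists of $p$ blocks of length $n$. Block $x_{l-1}$ equals $g_l\mathbf h_{l-1}$ and the others are zero. The gain $g_l$ is the largest number in $(0,1]$ for which $\|A_l\mathbf u_l\|\le1$. Thus $\|\mathbf u_l\|\le1$ and $\|\mathbf h_l\|\le1$, and $g_l<1$ implies $\|\mathbf h_l\|=1$.

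All results are analytic. No simulations were used.

---

# Supplementary Information

## Introduction to analytic results.

The analysis has three parts. The first proves that rule (2) learns every recursive task, with a bound polynomial in the depth. The second applies this to finite-state machines and random feedback matrices. The third shows that shallow methods cannot solve the same problems. The new argument is in the first part. The other two use standard techniques, credited where they appear.

## Proof #1: Condition for alignment to learn at any depth.

We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. Also $\langle X,Y\rangle=\operatorname{tr}X^TY$, and $X^+$ is the pseudoinverse. We abbreviate $(x_1,\dots,x_{l-1})$ to $x_{<l}$, and collect the output weights in $\theta=(w,W_1,\dots,W_L)$. Trials are numbered from $t=0$, and $\mathcal L_t$ is the loss at the start of trial $t$.

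The constant $1$ and the coordinates of $\boldsymbol\psi$ form an orthonormal basis for the functions of one letter. Hence $\|\boldsymbol\psi(a)\|^2=p-1$, and $\|\mathbf z_l\|\le1$ by Bessel's inequality. Expanding $\mathbb E[y^*\mid x_{<l+1}]-\mathbb E[y^*\mid x_{<l}]$ in this basis and summing over $l$ gives

$$f=\bar y+\sum_{l=1}^L\boldsymbol\psi(x_l)^T\mathbf z_l,\qquad \bar y:=\mathbb E\,y^*.$$

Define the residual of layer $l$ by

$$\mathbf r_l:=\mathbf z_l-W_l\mathbf h_l.$$

With the weights held fixed, $g_l$, $\mathbf u_l$, $\mathbf h_l$ and $\mathbf r_l$ depend only on $x_{<l}$. If a vector $\mathbf v$ depends only on $x_{<m}$, then $\mathbb E[\boldsymbol\psi(x_l)\boldsymbol\psi(x_m)^T\mathbf v\mid x_{<l}]$ equals $\mathbf v$ for $m=l$. It is zero for $m\ne l$, as one sees by averaging first over the later of the two letters. So, for fixed weights,

$$\mathbb E[\mathbf e_l\mid x_{<l}]=\mathbf r_l, \tag{6}$$

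$$\mathbb E\,y^2=w^2+\sum_l\mathbb E\|W_l\mathbf h_l\|^2,\qquad \mathcal L=(\bar y-w)^2+\sum_l\mathbb E\|\mathbf r_l\|^2. \tag{7}$$

We allow equation (3) to hold only approximately. A task is **$(K,\zeta)$-recursive** if there are matrices $T_l[a]$, for $2\le l\le L$ and each letter $a$, such that

$$\mathbf z_l=T_l[x_{l-1}]\,\mathbf z_{l-1}+\mathbf d_l,\qquad \mathbb E\|\mathbf d_l\|^2\le\zeta^2,$$

and $\|T_m[a_m]\cdots T_l[a_l]\|\le K$ for all $2\le l\le m\le L$ and all letters $a_l,\dots,a_m$.

**Theorem 1.** *There is an absolute constant $\kappa$ with the following property. Suppose that the task is $(K,\zeta)$-recursive and that $B_l^+B_l=I$ for every $l$. Let $M\ge2$ be an upper bound on $L$, $n$, $p$, $K$, all $\|B_l\|$ and $\|B_l^+\|$, and the initial values of $\|\theta\|$ and all $\|A_l\|$. For an integer $\beta\ge M$, set*

$$\eta=\beta^{-5},\qquad \alpha=\beta^{-7},\qquad N=\beta^9.$$

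*Then under rule (2),*

$$\frac1N\sum_{t=0}^{N-1}\mathbb E\,\mathcal L_t\;\le\;M^{\kappa}\left(\beta^{-1/2}+\zeta\right).$$

The condition $B_l^+B_l=I$ is the one used in ref. [1]. That paper's further requirements, a vanishing conserved quantity, infinite batches and continuous time, are not needed. Taking $\zeta=0$ gives (4).

*Proof.* We write $a\lesssim b$ if $a\le M^{\kappa'}b$ for some absolute constant $\kappa'$, and $\mathcal O(b)$ for a quantity whose absolute value is $\lesssim b$. We write $\operatorname{Av}$ for the expectation of an average over the trials $t=0,\dots,N-1$. Note that

$$\eta N=\beta^4,\qquad \alpha N=\beta^2,\qquad \eta^2\beta^2N=\beta.$$

The first lemma is a standard estimate for the delta rule [23].

**Lemma 1.** *On every run, $\|\theta_t\|\le2\beta^2$ for $t\le N$, and $\sum_{t<N}e_t^2\le6N$. Also $\operatorname{Av}\|W_l\mathbf h_l\|^2\le2$ for each $l$.*

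We have $y_t=\langle\theta_t,F_t\rangle$ and $\theta_{t+1}=\theta_t+\eta e_tF_t$, where $F_t$ lists $1$ and the matrices $\boldsymbol\psi(x_l)\mathbf h_l^T$. Since $\|F_t\|^2\le Lp\le1/\eta$,

$$\|\theta_{t+1}\|^2\le\|\theta_t\|^2+\eta\,(2e_ty_t+e_t^2)=\|\theta_t\|^2+\eta\left((y_t^*)^2-y_t^2\right).$$

Summing gives

$$\|\theta_t\|^2+\eta\sum_{j<t}y_j^2\le M^2+\eta N\le2\beta^4.$$

This bounds $\theta_t$ and shows that $\sum_{t<N}y_t^2\le2N$. The remaining claims follow from $e_t^2\le2+2y_t^2$ and from (7).

In Lemmas 2 to 5 we fix one layer and drop its index, so that subscripts denote trials. The first of them is the exact form of (5).

**Lemma 2.** *On every run and for $t\le N$,*

$$A_tA_t^T+\alpha(2-\alpha)\sum_{j<t}A_jA_j^T=(1-\alpha)\beta\,(BW_t+W_t^TB^T)+C_t, \tag{8}$$

*where $\|C_t\|\lesssim\beta$. Consequently*

$$\|A_t\|^2\lesssim\beta^3,\qquad \sum_{t\le N}\|A_t\|^2\lesssim\beta N. \tag{9}$$

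Write $A_{t+1}=(1-\alpha)A_t+G_t$, with $G_t=\eta\beta B\mathbf e_t\mathbf u_t^T$. Because $\mathbf h_t=A_t\mathbf u_t$,

$$G_tA_t^T=\eta\beta B\mathbf e_t\mathbf h_t^T=\beta B\,(W_{t+1}-W_t).$$

Expanding $A_{t+1}A_{t+1}^T$ gives

$$A_{t+1}A_{t+1}^T-A_tA_t^T+\alpha(2-\alpha)A_tA_t^T=(1-\alpha)(G_tA_t^T+A_tG_t^T)+G_tG_t^T.$$

Summing over trials yields (8), with

$$C_t=A_0A_0^T-(1-\alpha)\beta\,(BW_0+W_0^TB^T)+\sum_{j<t}G_jG_j^T.$$

By Lemma 1, $\sum_j\|G_j\|^2\le6p\|B\|^2\eta^2\beta^2N\lesssim\beta$. So $\|C_t\|\lesssim\beta$.

Now take the trace of (8) and use $\|W_t\|\le2\beta^2$. This gives $\|A_t\|^2+\alpha\sum_{j<t}\|A_j\|^2\lesssim\beta^3$. Since $\beta^3/\alpha=\beta N$, both parts of (9) follow.

**Lemma 3.** *The gain control is rarely engaged: $\operatorname{Av}\mathbf 1[g_t<1]\lesssim\beta^{-1/2}$.*

Define

$$S_t=\beta I+\alpha\sum_{j\le t}A_jA_j^T,\qquad S_{-1}=\beta I,\qquad \ell_t=\|S_t^{-1/2}A_t\|^2.$$

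Suppose that $g_t<1$, so that $\|\mathbf h_t\|=1$. Then

$$1=\mathbf h_t^TA_t\mathbf u_t\le\|A_t^T\mathbf h_t\|\le\ell_t^{1/2}\,(\mathbf h_t^TS_t\mathbf h_t)^{1/2}.$$

The matrix $S_t-\beta I$ is at most the left side of (8) in the positive semidefinite order. Therefore

$$\mathbf h_t^TS_t\mathbf h_t\le\beta+2\beta\|B\|\,\|W_t\mathbf h_t\|+\|C_t\|\lesssim\beta\,(1+\|W_t\mathbf h_t\|).$$

So either $\|W_t\mathbf h_t\|>\beta^{1/4}$, or $1\lesssim\beta^{5/4}\ell_t$. It follows that on every trial

$$\mathbf 1[g_t<1]\lesssim\beta^{-1/2}\|W_t\mathbf h_t\|^2+\beta^{5/4}\ell_t. \tag{10}$$

We bound the sum of the $\ell_t$ by the log-determinant argument of online regression [24]. Applying $1-\lambda\le-\log\lambda$ to the eigenvalues of $S_t^{-1/2}S_{t-1}S_t^{-1/2}$ gives

$$\alpha\ell_t=\operatorname{tr}\left(I-S_t^{-1/2}S_{t-1}S_t^{-1/2}\right)\le\log\det S_t-\log\det S_{t-1}.$$

By (9) and $M\le\beta$, every eigenvalue of $S_{N-1}$ is at most a fixed power of $\beta$. Hence $\alpha\sum_{t<N}\ell_t\lesssim\log\beta$, and $\operatorname{Av}\ell_t\lesssim\beta^{-2}\log\beta$. Averaging (10) and using Lemma 1, we obtain

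$$\operatorname{Av}\mathbf 1[g_t<1]\lesssim\beta^{-1/2}+\beta^{-3/4}\log\beta\lesssim\beta^{-1/2}.$$

**Lemma 4.** *Let $U_0,\dots,U_N$ be $(p-1)\times np$ matrices, which may depend on the run. Suppose that $\|U_t\|\le\Gamma\beta^2$ and $\|U_{t+1}-U_t\|\le\Gamma\eta|e_t|$. Then*

$$\Big|\frac1N\sum_{t<N}\mathbf e_t^TU_t\mathbf u_t\Big|\lesssim\Gamma\beta^{-1/2}.$$

Put $X_t=B^+A_t$. Since $B^+B=I$, rule (2) gives $\eta\beta\,\mathbf e_t\mathbf u_t^T=X_{t+1}-X_t+\alpha X_t$. Take the inner product with $U_t$ and sum by parts:

$$\eta\beta\sum_{t<N}\mathbf e_t^TU_t\mathbf u_t=\langle X_N,U_N\rangle-\langle X_0,U_0\rangle-\sum_{t<N}\langle X_{t+1},U_{t+1}-U_t\rangle+\alpha\sum_{t<N}\langle X_t,U_t\rangle.$$

By (9), the two boundary terms are $\mathcal O(\Gamma\beta^{7/2})$. By Cauchy–Schwarz, (9) and Lemma 1, the last two terms are respectively

$$\mathcal O\big(\Gamma\eta\sqrt{\beta N}\sqrt N\big)=\mathcal O(\Gamma\beta^{9/2}),\qquad \mathcal O\big(\Gamma\alpha\beta^2\sqrt{\beta N}\sqrt N\big)=\mathcal O(\Gamma\beta^{9/2}).$$

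Dividing by $\eta\beta N=\beta^5$ proves the lemma.

**Lemma 5.** *For any fixed symmetric positive semidefinite matrix $Q$, on every run,*

$$-\frac1N\sum_{t<N}\mathbf e_t^TQW_t\mathbf h_t\lesssim\|Q\|\,\beta^{-4}.$$

On trial $t$, the nonnegative quantity $\operatorname{tr}(W_t^TQW_t)$ changes by

$$2\eta\,\mathbf e_t^TQW_t\mathbf h_t+\eta^2\|\mathbf h_t\|^2\,\mathbf e_t^TQ\mathbf e_t.$$

Summing and using Lemma 1 gives $-2\eta\sum_t\mathbf e_t^TQW_t\mathbf h_t\le\|Q\|(M^2+6p\eta^2N)$. Dividing by $2\eta N$ proves the lemma.

We now join the layers together, and subscripts again denote layers. Lemmas 4 and 5 let us measure each layer's error in a metric of our choosing. We choose metrics in which the recursion does not amplify errors:

$$Q_L=I,\qquad Q_{l-1}=I+\frac1p\sum_aT_l[a]^TQ_lT_l[a]. \tag{11}$$

Unrolling gives $Q_l=I+\sum_{m>l}\mathbb E[\Pi_m^T\Pi_m]$, where $\Pi_m=T_m[x_{m-1}]\cdots T_{l+1}[x_l]$. So $\|Q_l\|\le\sqrt p+LK^2\lesssim1$. Write $|\mathbf v|_l^2=\mathbf v^TQ_l\mathbf v$ and

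$$E_l:=\operatorname{Av}|\mathbf r_l|_l^2.$$

By (6), we may exchange $\mathbf r_l$ and $\mathbf e_l$ inside $\operatorname{Av}$ whenever they multiply a function of $x_{<l}$ and the current weights. Lemma 5 therefore gives

$$E_l=\operatorname{Av}[\mathbf r_l^TQ_l\mathbf z_l]-\operatorname{Av}[\mathbf e_l^TQ_lW_l\mathbf h_l]\le\operatorname{Av}[\mathbf r_l^TQ_l\mathbf z_l]+\mathcal O(\beta^{-4}). \tag{12}$$

Let $l\ge2$ and write $T=T_l[x_{l-1}]$. We split $\mathbf z_l$ into three parts,

$$\mathbf z_l=TW_{l-1}(g_l\mathbf h_{l-1})+T\mathbf v+\mathbf d_l,\qquad \mathbf v:=g_l\mathbf r_{l-1}+(1-g_l)\mathbf z_{l-1},$$

and bound the contribution of each to (12).

For the first part, $Q_lTW_{l-1}(g_l\mathbf h_{l-1})=U\mathbf u_l$, where block $a$ of $U$ is $Q_lT_l[a]W_{l-1}$. The matrix $U$ depends only on the current weights. We have $\|W_{l-1}\|\le2\beta^2$ and $\|\Delta W_{l-1}\|\le\eta\sqrt p\,|e|$, so Lemma 4 applies with $\Gamma\lesssim1$. Thus

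$$\operatorname{Av}[\mathbf r_l^TU\mathbf u_l]=\operatorname{Av}[\mathbf e_l^TU\mathbf u_l]=\mathcal O(\beta^{-1/2}).$$

For the second part, $\mathbf r_l^TQ_lT\mathbf v\le\frac12|\mathbf r_l|_l^2+\frac12|T\mathbf v|_l^2$. By convexity,

$$|T\mathbf v|_l^2\le|T\mathbf r_{l-1}|_l^2+\mathbf 1[g_l<1]\,|T\mathbf z_{l-1}|_l^2.$$

The last term averages to $\mathcal O(\beta^{-1/2})$ by Lemma 3. The residual $\mathbf r_{l-1}$ is independent of the letter $x_{l-1}$, so (11) gives exactly

$$\operatorname{Av}|T\mathbf r_{l-1}|_l^2=E_{l-1}-\operatorname{Av}\|\mathbf r_{l-1}\|^2.$$

The third part contributes $\mathcal O(\zeta)$ by Cauchy–Schwarz, since $\operatorname{Av}\|\mathbf r_l\|^2\le6$ by Lemma 1.

Substitute these three bounds in (12), subtract $\frac12E_l$ and multiply by two. The result is

$$E_l\le E_{l-1}-\operatorname{Av}\|\mathbf r_{l-1}\|^2+\mathcal O(\beta^{-1/2}+\zeta). \tag{13}$$

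The coefficient of $E_{l-1}$ is exactly one, so no constants compound with depth.

For $l=1$, the vector $\mathbf z_1$ is constant, and $\mathbf z_1=\mathbf z_1\mathbf h_0^T(g_1\mathbf h_0)+(1-g_1)\mathbf z_1$. We treat the first part by Lemma 4, with every block of $U$ equal to $Q_1\mathbf z_1\mathbf h_0^T$, and the second by Lemma 3 as above. This gives $E_1\lesssim\beta^{-1/2}$.

Adding (13) for $l=2,\dots,L$, and using $E_L=\operatorname{Av}\|\mathbf r_L\|^2$, we find

$$\sum_{l=1}^L\operatorname{Av}\|\mathbf r_l\|^2\lesssim\beta^{-1/2}+\zeta. \tag{14}$$

Only the bias remains. On each trial $(\bar y-w)^2$ changes by $-2\eta e(\bar y-w)+\eta^2e^2$, and the mean of $e$ given the weights is $\bar y-w$. Summing and taking expectations gives

$$2\eta N\operatorname{Av}(\bar y-w)^2\le(M+1)^2+6\eta^2N.$$

So $\operatorname{Av}(\bar y-w)^2\lesssim\beta^{-4}$. Together with (7) and (14), this proves the theorem. ∎

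## Proof #2: Hidden layers learn the states of a machine.

A *machine* has states $1,\dots,q$. Its first state $i_1$ has an arbitrary distribution, independent of the letters. At step $l$ it reads $x_l$ and earns a reward $R_l(x_l,i_l)\in[-1,1]$. It then draws $i_{l+1}$ from column $i_l$ of a column-stochastic matrix $P_l[x_l]$. The label $y^*\in[-1,1]$ is any variable whose mean, given the letters and states, is $\frac1L\sum_lR_l(x_l,i_l)$.

Let $\mathbf s_l\in\mathbb R^q$ be the distribution of $i_l$ given $x_{<l}$, so that $\mathbf s_{l+1}=P_l[x_l]\mathbf s_l$. For a deterministic machine, $\mathbf s_l$ is the indicator vector of the state.

Let $V_l(a,i)$ be the expected total reward after step $l$, given $x_l=a$ and $i_l=i$. Let $D_l$ be the $(p-1)\times q$ matrix whose $i$th column is

$$\frac1{Lp}\sum_a\boldsymbol\psi(a)\,\big(R_l(a,i)+V_l(a,i)\big).$$

This column records the preferences of state $i$ among the next letters. We say that the states are *$\gamma$-distinguishable* if $\|D_l\mathbf v\|\ge\gamma\|\mathbf v\|$ for every $l$ and every $\mathbf v$.

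**Lemma 6.** *A machine with $\gamma$-distinguishable states defines a $(\sqrt q/\gamma,\,0)$-recursive task.*

*Proof.* Given $x_{<l}$, the rewards before step $l$ are independent of $x_l$, so they contribute nothing to $\mathbf z_l$. Conditioning the remaining rewards on $i_l$ and $x_l$ gives $\mathbf z_l=D_l\mathbf s_l$. Since $D_l^+D_l=I$, equation (3) holds with

$$T_l[a]=D_lP_{l-1}[a]D_{l-1}^+.$$

A product of successive matrices of this kind has the form $D_mPD_{l-1}^+$, with $P$ column-stochastic. The columns of $D_m$ have norm at most one, by Bessel's inequality. So do their convex combinations, and hence $\|D_mP\|\le\sqrt q$. The operator norm of $D_{l-1}^+$ is at most $1/\gamma$. ∎

The next lemma is the usual distance argument for least singular values [25].

**Lemma 7.** *Let $O$ be a fixed $d\times m$ matrix with orthonormal rows, and $Y$ a fixed $m\times k$ matrix, with $k\le d$. Let the entries of $Z$ be independent and uniform on $[-\nu,\nu]$. Then the least singular value of $O(Y+Z)$ is at most $s$ with probability at most $m^2s/\nu$.*

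*Proof.* Suppose some unit vector is mapped to a vector of length at most $s$. One of its coordinates has magnitude at least $k^{-1/2}$. The corresponding column then lies within $s\sqrt k$ of the span of the other columns.

Fix a column $i$, condition on the others, and choose a unit vector $\mathbf v$ orthogonal to them. The event for column $i$ implies $|(O^T\mathbf v)^T(Y_i+Z_i)|\le s\sqrt k$. The unit vector $O^T\mathbf v$ has a coordinate of magnitude at least $m^{-1/2}$. Given the other entries of $Z_i$, the inequality confines the matching entry to an interval of length at most $2s\sqrt{km}$. This has probability at most $s\sqrt{km}/\nu$. Sum over $i$ and use $k\le m$. ∎

**Theorem 2.** *Take any machine with $q<p$ states and rewards in $[-\frac12,\frac12]$. Add to each $R_l(a,i)$ an independent perturbation, uniform on $[-\nu,\nu]$, where $0<\nu\le\frac12$. Draw the entries of the $B_l$ independently and uniformly from $[-1,1]$, and start all forward weights at zero. For $\epsilon,\delta\in(0,1)$, there is a choice of $\beta$ that depends only, and polynomially, on $L,n,1/\nu,1/\epsilon,1/\delta$, with the following property. Set $\eta,\alpha,N$ as in Theorem 1, and stop at a uniformly random trial before $N$. Then with probability at least $1-3\delta$,*

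$$\mathcal L\le\epsilon\qquad\text{and}\qquad\sum_{l=1}^L\mathbb E_{\mathbf x}\big\|D_l^+W_l\mathbf h_l-\mathbf s_l\big\|^2\le\epsilon.$$

The second inequality says that the state at every step can be read linearly from the corresponding layer. The perturbation serves only to make the states distinguishable. For a machine whose states are already $\gamma$-distinguishable, the same proof applies with $1/\gamma$ in place of $1/\nu$.

*Proof.* Apply Lemma 7 with $O=I$ and $Y=0$. With probability at least $1-\delta$, every $B_l$ has least singular value at least $\delta/(Ln^2)$. Then $B_l^+B_l=I$, $\|B_l\|\le n$ and $\|B_l^+\|\le Ln^{5/2}/\delta$.

Next let $O$ be the matrix with columns $\boldsymbol\psi(a)/\sqrt p$. Its rows are orthonormal, and

$$D_l=\frac{O(R_l+V_l)}{L\sqrt p}.$$

The table $V_l$ depends only on rewards after step $l$. Condition on those rewards and apply Lemma 7 with $s=\delta\nu/(Lp^2)$. A union bound over $l$ shows that, with probability at least $1-\delta$, the states are $\gamma$-distinguishable for $\gamma=\delta\nu/(L^2p^{5/2})$.

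On these two events, Lemma 6 and Theorem 1 apply with $M$ polynomial in $L,n,1/\nu,1/\delta$, since $q<p\le n+1$. Choose $\beta\ge M$ so that $M^\kappa\beta^{-1/2}\le\delta\epsilon\gamma^2$. By Markov's inequality, the stopped network has $\mathcal L\le\epsilon\gamma^2\le\epsilon$ with probability at least $1-\delta$. Finally, $D_l^+W_l\mathbf h_l-\mathbf s_l=-D_l^+\mathbf r_l$, so the second claim follows from (7). ∎

## Proof #3: The tasks require depth.

Our first example is a variant of the Rudin–Shapiro sequence. Let $L$ be a multiple of four, and let each letter be a pair of bits, $x_l=(b_l,c_l)$. Put $b_0=0$. For $\xi\in\{0,1\}^L$, define

$$\rho_l=(-1)^{\sum_{j=1}^{l}b_j(b_{j-1}+\xi_j)},\qquad \chi_l=(-1)^{c_l}\rho_l,\qquad y^*=f_\xi=\frac1L\sum_{l=1}^L\chi_l.$$

The $\chi_l$ are orthonormal and have mean zero, so $\mathbb E f_\xi^2=1/L$. We say that a function $\hat f$ *fits* $f_\xi$ if $\mathbb E(f_\xi-\hat f)^2\le\frac18\mathbb E f_\xi^2$.

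**Theorem 3.** *Every task $f_\xi$ is $(\sqrt2,0)$-recursive, so rule (2) fits it in polynomially many trials. In contrast:*

*(a) A linear space of functions that contains a fit to every $f_\xi$ has dimension at least $2^{L/2}/(4L^2)$.*

*(b) Let $\hat f=v_0+\sum_{k\ge1}v_k\,\sigma_k\big(\sum_j\omega_{kj}(x_j)\big)$, where the $\omega_{kj}$ are arbitrary real functions and the $\sigma_k$ are monotone with values in $[-1,1]$. If $\hat f$ fits some $f_\xi$, then $\sum_{k\ge1}|v_k|\ge2^{L/8}/(8L^2)$.*

Part (a) uses a standard dimension argument [26]. Part (b) follows the correlation method of Hajnal et al. [27].

*Proof.* Use the code $\boldsymbol\psi(b,c)=\big((-1)^c,(-1)^{c+b},(-1)^b\big)$, and let $\mathbf i_0,\mathbf i_1$ be the first two coordinate vectors. Only $\chi_l$ contributes to $\mathbf z_l$. With $k=b_{l-1}+\xi_l \bmod 2$, we have $\chi_l=\rho_{l-1}(-1)^{c_l+kb_l}$, so $\mathbf z_l=\rho_{l-1}\mathbf i_k/L$. Thus (3) holds with

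$$T_{l+1}[(b,c)]\,\mathbf i_k=(-1)^{kb}\,\mathbf i_{\,b+\xi_{l+1}\bmod 2},$$

and with the third coordinate vector sent to zero. Any product of these matrices has two columns of unit norm and one zero column. This gives $K=\sqrt2$.

Let $H=\sum_{l>L/2}\chi_l$. Then $\mathbb E H^2=L/2$ and $\mathbb E[f_\xi H]=\frac12$. If $\hat f$ fits $f_\xi$, Cauchy–Schwarz gives $|\mathbb E[(f_\xi-\hat f)H]|\le\frac14$, and so

$$\sum_{l>L/2}\mathbb E[\hat f\chi_l]\ge\frac14. \tag{15}$$

(a) Let the space have dimension $m$, and let $\mathcal P$ be the orthogonal projection onto it in $L^2$. A fit has $L^2$ norm at most $2/\sqrt L\le1$. So (15) implies $\sum_{l>L/2}\|\mathcal P\chi_l\|_{L^2}\ge\frac14$ for every $\xi$.

As $\xi_1,\dots,\xi_l$ vary, $\chi_l$ runs through $2^l$ orthonormal functions. The mean of $\|\mathcal P\chi_l\|_{L^2}^2$ over $\xi$ is therefore at most $m2^{-l}$. Averaging over $\xi$ gives $\frac L2\sqrt m\,2^{-L/4}\ge\frac14$, as claimed.

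(b) Let $X$ be the letters in odd positions and $Y$ those in even positions. Fix $l>L/2$ and put $r=\lfloor l/2\rfloor\ge L/4$. Modulo two,

$$\sum_{j\le l}b_jb_{j-1}=\lambda(X)\cdot\mu(Y),$$

where, for $1\le k\le r$, we set $\mu_k=b_{2k}$ and $\lambda_k=b_{2k-1}+b_{2k+1}$, omitting $b_{2k+1}$ if $2k+1>l$. The $\lambda_k$ are linearly independent, so $\lambda$ and $\mu$ are independent and uniform on $\{0,1\}^r$. Every other factor of $\chi_l$ is a sign that depends on $X$ alone or on $Y$ alone. It follows that for all functions $F$ and $G$,

$$|\mathbb E[F(X)G(Y)\chi_l]|\le2^{-L/8}\,\|F\|_{L^2}\|G\|_{L^2}. \tag{16}$$

To see this, absorb those signs into $F$ and $G$, and replace the two functions by their conditional means given $\lambda$ and $\mu$. Then use the fact that the matrix $(-1)^{\lambda\cdot\mu}$ has operator norm $2^{r/2}$.

Now consider the event that $\sum_j\omega_{kj}(x_j)$ exceeds a threshold. It has the form $a(X)>a'(Y)$. Each of $X$ and $Y$ takes $2^L$ values, so after replacing values by their ranks we may assume that $a$ and $a'$ are integers with $L+1$ binary digits.

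Split the event according to the first digit at which $a$ and $a'$ differ, and according to their common prefix $\pi$. For a given digit, this produces product sets $\mathcal X_\pi\times\mathcal Y_\pi$, in which the $\mathcal X_\pi$ are disjoint and so are the $\mathcal Y_\pi$. By (16) and Cauchy–Schwarz, their total correlation with $\chi_l$ has magnitude at most

$$2^{-L/8}\sum_\pi\sqrt{\Pr(\mathcal X_\pi)\Pr(\mathcal Y_\pi)}\le2^{-L/8}.$$

The indicator of the whole event therefore has correlation at most $(L+1)2^{-L/8}$ in magnitude.

On a finite set, $\sigma_k$ is a constant plus a combination of such indicators, with coefficients of total magnitude at most two. Constants are uncorrelated with $\chi_l$. So (15) gives

$$\frac14\le\frac L2\cdot2(L+1)\,2^{-L/8}\sum_{k\ge1}|v_k|,$$

which implies (b). ∎

Our second example extends the separation to every constant depth, conditionally. Here $\mathsf{TC}^0$ is the class of problems solved by threshold circuits of constant depth and polynomial size. The class $\mathsf{NC}^1$ consists of those solved by circuits of bounded fan-in and logarithmic depth. Both are taken to be non-uniform. The first is contained in the second, and they are conjectured to differ.

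We use Barrington's theorem [28]. Every problem in $\mathsf{NC}^1$ reduces to deciding whether a polynomially long product of permutations of five points is the identity or a fixed five-cycle, where each factor is selected by one input bit. Liu et al. [30] used this theorem to limit shallow simulations of automata. The randomization below is Kilian's [29].

**Theorem 4.** *There is a five-state machine, over a fixed alphabet, whose task of length $L$ is $(5L,0)$-recursive and has the following property. If threshold circuits of constant depth and polynomial size output, in binary, approximations $\hat f$ with $\mathbb E(f-\hat f)^2\le1/(200L^2)$ for every $L$, then $\mathsf{TC}^0=\mathsf{NC}^1$.*

By Theorem 1, rule (2) reaches this accuracy in polynomially many trials.

*Proof.* A letter is a triple $(\pi,j,\tau)$ consisting of a permutation of the five states, a state and a sign. The machine starts in state $1$. In state $i$ it earns $\tau\,\mathbf 1[j=i]$ and moves to $\pi(i)$.

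Future rewards have mean zero, so $V_l=0$. The columns of $D_l$ are then orthogonal, each of norm $1/(L\sqrt5)$. Lemma 6 gives $K=5L$.

Suppose the circuits exist. Take a uniform string, and evaluate $\hat f$ at all ten choices of $(j,\tau)$ in its last letter. By Markov's inequality and a union bound, all ten values are within less than $1/(2L)$ of $f$, except with probability at most

$$10\cdot\frac{4L^2}{200L^2}=\frac15.$$

Changing $\tau$ from $-1$ to $+1$ raises $f$ by $2/L$ if $j=i_L$, and leaves it unchanged otherwise. Comparing the corresponding differences of $\hat f$ with $1/L$ therefore identifies $i_L=\pi_{L-1}\cdots\pi_1(1)$, with probability at least $\frac45$.

Now let $\pi_1,\dots,\pi_{L-1}$ be arbitrary. Draw independent uniform permutations $\varphi_1,\dots,\varphi_{L-1}$, and let $\varphi_0$ be the identity. The permutations $\varphi_l\pi_l\varphi_{l-1}^{-1}$ are independent and uniform, and their product is $\varphi_{L-1}\pi_{L-1}\cdots\pi_1$. Fill in the rest of the string at random, run the procedure above, and apply $\varphi_{L-1}^{-1}$ to its answer. This computes $\pi_{L-1}\cdots\pi_1(1)$ with probability at least $\frac45$ on every input.

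Subtraction, comparison and majority are all in $\mathsf{TC}^0$. A majority vote over $O(L)$ independent repetitions reduces the failure probability below $120^{-L}$. Some fixed choice of the random values is then correct on all $120^{L-1}$ inputs. The image of the point $1$ distinguishes the identity from a five-cycle, so Barrington's theorem gives $\mathsf{NC}^1\subseteq\mathsf{TC}^0$. ∎
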